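# Testing Forecast Accuracy of Vector Means under All Consistent Loss Functions: The Re-centered Bootstrap Is Valid up to Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen and Yen (2017) test whether one scalar forecast is at least as accurate as another under every consistent loss function. Their test compares the largest sample loss difference with its re-centered bootstrap distribution. We determine how far this method extends to forecasts of a $d$-dimensional mean, which include probability forecasts for $d+1$ categories. The statistic is the value of a linear program in every dimension. For $d=2$ it diverges at the exact rate $\sqrt{\log n}$ when the forecasts are equally accurate, so no functional central limit theorem holds. We prove that the bootstrap test nevertheless has exact asymptotic size, without smoothing or correction. For every $d\ge3$ there is a fixed null distribution at which its rejection probability has upper limit one. For $d\ge4$ this happens at every regular distribution with exchangeable forecasts. The results concern independent observations.

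## 1 Introduction

Forecasts are usually ranked by their expected losses, and the loss function should be consistent for the functional being forecast. This requirement leaves infinitely many choices, which can rank misspecified forecasts differently (Patton, 2020). One would therefore like to know whether a benchmark *dominates* a competitor, meaning that it does at least as well under all of them.

For scalar expectiles and quantiles, Ehm et al. (2016) show that every consistent loss function is a mixture of extremal ones indexed by a real number. Yen and Yen (2017) maximize the sample loss difference over this index. They take critical values from the re-centered bootstrap of Linton et al. (2005) and justify the test by weak convergence to a Gaussian process.

Many forecasts are vectors. Examples are probabilities of a fall, no change and a rise, and joint forecasts of two moments or of several variables. For such forecasts there is no small family of extremal losses, because extremal convex functions are dense as soon as there are two variables (Johansen, 1974; Bronshtein, 1978). A dominance test must then search over all convex functions.

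In this paper we show that this search is computable and find the dimensions in which the bootstrap calibrates it correctly. Weak convergence fails in dimension two, but the bootstrap test remains valid there. It first fails in dimension three.

Validity in dimension two is the main result. The centered statistic has size $\sqrt{\log n}$ and fluctuations of order one, so the bootstrap must reproduce a diverging quantity with a vanishing error. Yet a bootstrap sample differs visibly from an original sample at the scale of neighboring observations, and a loss function can gain an amount of order one at that scale. We prove that the maximizing loss functions do not do so. Convexity limits how much noise a loss function can fit, and every near-maximizer exhausts this capacity at coarser scales.

Other tests of robust forecast rankings use families of losses with a finite-dimensional index (Ehm and Krüger, 2018; Ziegel et al., 2020; Barendse and Patton, 2022). Krüger and Ziegel (2021) characterize dominance for scalar means, and Feng et al. (2025) study the largest normalized loss difference for binary outcomes. General bootstrap theory does not cover our problem. The bootstrap functional limit theorem requires a Donsker class (Giné and Zinn, 1990). The approximations of suprema in Chernozhukov et al. (2016) use entropy bounds that are logarithmic in $1/\varepsilon$, whereas the entropy here grows as a power.

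Our proofs borrow several ideas. The decomposition of convex functions in Lemma 2 combines the Calderón–Zygmund construction (Stein, 1970) with the divergence structure of determinants (Ball, 1977), in the spirit of the rank-one theorem of Alberti (1993). Lemma 4 uses Lindeberg's method; related couplings appear in Eldan et al. (2020). Lemma 5(b) follows Ajtai et al. (1984), and Lemma 6 resembles the hole-filling argument of elliptic regularity theory. Theorem 3 uses the layer decomposition behind multiplier inequalities and the tensor power trick.

Section 2 describes the loss functions. Section 3 presents the test and the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Consistent loss functions for vector forecasts

Under mild conditions, the consistent loss functions for the mean of $Y\in\mathbb R^d$ are the Bregman functions
$$L_\phi(x,y)=\phi(y)-\phi(x)-\nabla\phi(x)\cdot(y-x)$$
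with $\phi$ convex (Savage, 1971; Banerjee et al., 2005). If $Y$ lists the indicators of $d$ out of $d+1$ categories, they are the proper scoring rules. We normalize them by setting
$$\Phi=\{\phi:\mathbb R^d\to\mathbb R\text{ smooth and convex},\ |\partial_i\phi|\le1\text{ for all }i\}.$$
For bounded variables and forecasts with densities, scaling and mollification show that dominance over $\Phi$ is the same as dominance over all convex functions on $\mathbb R^d$.

## 3 Forecast accuracy tests under all consistent loss functions

Let $W_t=(X_{1t},X_{2t},Y_t)$, $t=1,\dots,n$, contain the benchmark, the competitor and the outcome. Put
$$f_\phi(W)=L_\phi(X_1,Y)-L_\phi(X_2,Y),\qquad D(\phi)=E f_\phi(W).$$
The null hypothesis is
$$H_0:\ D(\phi)\le0\quad\text{for all }\phi\in\Phi .$$
Its least favorable configuration is $D\equiv0$.

### 3.1 The test statistic

Let $\hat D_n(\phi)=n^{-1}\sum_tf_\phi(W_t)$. The test statistic and its centered version are
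$$\hat S_n=\sup_{\phi\in\Phi}\sqrt n\,\hat D_n(\phi),\qquad \tilde S_n=\sup_{\phi\in\Phi}\sqrt n\,\big(\hat D_n(\phi)-D(\phi)\big).$$
For $d=1$, $\hat S_n$ is four times the statistic of Yen and Yen (2017) for the mean.

The objective is linear in the values $a_i$ and gradients $g_i$ of $\phi$ at the distinct observed forecasts $x_i$. Hence $\hat S_n$ is the value of a linear program with constraints
$$a_j\ge a_i+g_i\cdot(x_j-x_i),\qquad g_i\in[-1,1]^d .$$
These constraints are clearly necessary. Conversely, mixing a feasible point with the values and gradients of $\phi_0(x)=\frac12\sqrt{1+|x|^2}$ makes the inequalities strict for $i\ne j$. Mollifying $\max_i\{a_i+g_i\cdot(x-x_i)\}$ then gives a member of $\Phi$ with these values and gradients.

### 3.2 Properties of the test statistic

**Assumption 1.** The $W_t$ are independent, identically distributed and bounded.

**Assumption 2.** Both forecasts take values in a compact convex set $\mathcal X\subset\mathbb R^d$ and have bounded Lebesgue densities.

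**Assumption 3.** There is $c>0$ such that, for every bounded measurable $g:\mathcal X\to\mathbb R^d$,
$$E\,\mathrm{Var}\big[(g(X_1)-g(X_2))\cdot Y\mid X_1,X_2\big]\ge c\inf_{v\in\mathbb R^d}\int_{\mathcal X}|g-v|^2 .$$

Assumption 3 excludes degenerate loss differences. It holds if the conditional covariance matrix of $Y$ is uniformly positive definite and $(X_1,X_2)$ has a density bounded away from zero on $\mathcal X^2$. The outcome may be discrete. The densities need not be smooth, and neither forecast needs to be calibrated.

**Theorem 1.** *Let $d=2$ and suppose Assumptions 1 to 3 hold. There are constants $0<c<C<\infty$ such that*
$$P\big(c\sqrt{\log n}\le\tilde S_n\le C\sqrt{\log n}\big)\to1$$
*and, for every $\delta>0$,*
$$\limsup_{n}\ \sup_{s\in\mathbb R}P(|\tilde S_n-s|\le\delta)\le C\delta .$$

In particular, $\{f_\phi\}$ is not a Donsker class. The Efron–Stein inequality gives $\mathrm{Var}\,\tilde S_n\le C$, so the fluctuations of $\tilde S_n$ are exactly of order one.

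### 3.3 Constructing the empirical distribution of the test statistic

Draw $n$ observations from the sample with replacement, and let $N_t$ count the draws of $W_t$. The re-centered bootstrap statistic is
$$\hat S_n^*=\sup_{\phi\in\Phi}\frac1{\sqrt n}\sum_t(N_t-1)f_\phi(W_t).$$
It is computed by the same linear program with a different objective. For $\gamma\in(0,1)$, let $\hat c_n$ be its $(1-\gamma)$-quantile given the data. We reject $H_0$ when $\hat S_n>\hat c_n$.

**Theorem 2.** *Let $d=2$ and suppose Assumptions 1 to 3 hold. Then*
$$\sup_{s\in\mathbb R}\big|P(\hat S_n^*\le s\mid W_1,\dots,W_n)-P(\tilde S_n\le s)\big|\xrightarrow{p}0 .$$
*Furthermore:*

1. *Under $H_0$, $\limsup_nP(\hat S_n>\hat c_n)\le\gamma$. If $D\equiv0$, the probability converges to $\gamma$.*
2. *If $H_0$ is false, then $P(\hat S_n>\hat c_n)\to1$.*
3. *With probability tending to $1-\gamma$, $D(\phi)\ge\hat D_n(\phi)-\hat c_n/\sqrt n$ for all $\phi\in\Phi$.*

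Part 3 permits inference on a loss function chosen after seeing the data.

Call the forecasts *exchangeable* if $(X_1,X_2,Y)$ and $(X_2,X_1,Y)$ have the same distribution. Then $D\equiv0$, so $H_0$ is true.

**Theorem 3.** *If $d\ge4$, every distribution with exchangeable forecasts that satisfies Assumptions 1 to 3 has*
$$\limsup_nP(\hat S_n>\hat c_n)=1\quad\text{for every }\gamma\in(0,1).$$
*If $d=3$, at least one such distribution has this property.*

## 4 Conclusions

The re-centered bootstrap test extends to bivariate means and to three-category probability forecasts, although its usual justification does not. In higher dimensions it can report a difference between equally accurate forecasters with probability close to one.

Our results are asymptotic, and the error bounds in the proof of Theorem 2 decrease very slowly. We do not treat serial dependence or finite-sample accuracy.

## 5 Appendix

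### 5.1 Conventions and standard results

Constants $c,C$ may change from line to line and do not depend on $n$ or $\phi$. We write $\Lambda=\log n$ and take $n$ large. "With high probability" means with probability tending to one. The $\epsilon_t$ are independent random signs, and $\mathbb G_n$ and $\mathbb G_n^*$ are the centered empirical and bootstrap processes. After rescaling, forecasts and outcomes have norm at most $1/2$. Adding constants to $\phi$ has no effect, so we may take $\phi(0)=0$.

Besides textbook inequalities, we use the following results.

- **(F1)** On a bounded convex set in $\mathbb R^d$, uniformly bounded and uniformly Lipschitz convex functions have sup-norm entropy at most $C\varepsilon^{-d/2}$ (Bronshtein, 1976). Functions with uniformly bounded derivatives up to order $j$ have entropy at most $C\varepsilon^{-d/j}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
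- **(F2)** Suppose a uniformly bounded class has $L^2(P)$ bracketing entropy at most $C\varepsilon^{-d}$. Then $E\sup_f|\sum_{t\le k}\epsilon_tf(W_t)|$ is at most $C\sqrt k\log(k+1)$ if $d=2$, and at most $Ck^{2/3}$ if $d=3$ (Massart, 2007, Theorem 6.8).
- **(F3)** A sum $S$ of independent centered random elements of norm at most $\beta$ has exponential Orlicz norm $\|S\|_{\psi_1}\le C(E\|S\|+\beta)$ (Ledoux and Talagrand, 1991, Theorem 6.21).

### 5.2 Some lemmas on convex functions

**Lemma 1.** *The subgradients of convex functions on $\mathbb R^d$ with a fixed Lipschitz bound have, in each coordinate, bracketing entropy at most $C\varepsilon^{-d}$ in $L^2$ of a fixed cube.*

**Proof.** Let the bound be one, and take an $\varepsilon^2$-net of the class on the cube by (F1). Let $k(u)$, $u\in I$, be the restriction of a net element to a segment crossing the cube parallel to the $i$th axis. If $\phi$ is within $\varepsilon^2$ of this element, the $i$th coordinate of any subgradient of $\phi$ at $u$ lies in the interval
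$$I(u)=\{p\in[-1,1]:\ k(u)-pu\le\min_{v\in I}(k(v)-pv)+2\varepsilon^2\}.$$
For fixed $p$, the convex function $k(u)-pu$ has total variation at most $4\varepsilon^2$ on $\{u:p\in I(u)\}$. Therefore
$$\frac14\int_I|I(u)|^2du\le\int_I\int_{I(u)}|k'(u)-p|\,dp\,du\le8\varepsilon^2 .$$
Integrating over the segments finishes the proof. ∎

From here until the proof of Theorem 3, $d=2$. Let $U$ be the open unit disc, and let $T_x\psi$ be the tangent plane of $\psi$ at $x$. Let $J_r$ be convolution with $r^{-2}\kappa(\cdot/r)$, where $\kappa$ is a smooth symmetric density supported in $8U$ and bounded below on $7U$.

For smooth convex $\psi$,
$$\sup_{B(x,3r/2)}\big(|\psi-T_x\psi|+r|\nabla(\psi-T_x\psi)|\big)\le C\int_{B(x,2r)}\Delta\psi .\tag{1}$$
To see this, take $x=0$, $r=1$ and $T_0\psi=0$. Since $0\le\psi(z)\le z\cdot\nabla\psi(z)$, the divergence theorem bounds the mean of $\psi$ on $2U$ by the right side. A nonnegative convex function and its gradient are bounded on $\frac32U$ by a multiple of this mean.

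**Definition 1.** A *frame* is an invertible affine map $A(z)=x_A+M_Az$. Its norm is $\|M_A\|$ and its ellipse is $A(U)$. Put
$$|A|=|\det M_A|,\qquad\sigma(A)=\|M_A^{-1}\||A|^{1/2},\qquad u^A=u\circ A^{-1}.$$
A *bump* is a function $a\in W^{2,\infty}$ with compact support in $U$ and $\|\nabla^2a\|_\infty\le1$. A *piece* is a product $\chi\psi$, where $\chi$ is a smooth bump and $\psi$ is smooth and convex with $T_0\psi=0$ and $\int_{2U}\Delta\psi\le1$.

Note that $\sigma(AB)\le\sigma(A)\sigma(B)$ and $\|\nabla u^A\|_2\le\sigma(A)\|\nabla u\|_2$.

Fix $\theta\in C_c^\infty(U)$ with $\sum_{k\in\mathbb Z^2}\theta(\cdot-k)=1$. For invertible $M$ with $\|M\|\le1$, consider the frames $B_k(z)=M(k+z)$ whose ellipses meet $U$. Let $\chi$ be a smooth bump and let $\psi$ be smooth and convex. To *split $\chi\psi$ by $M$* is to write
$$\chi\psi=\chi\sum_k\theta^{B_k}T_{Mk}\psi+\sum_k\chi\theta^{B_k}(\psi-T_{Mk}\psi).\tag{2}$$
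The terms of the second sum are $c_kp_k^{B_k}$, with pieces $p_k$ and $c_k=C\int_{2U}\Delta(\psi\circ B_k)$. The sets $B_k(2U)$ lie in $4U$ and have bounded overlap, so
$$\sum_kc_k\le C\,\frac{\mathrm{tr}(M^\top HM)}{|\det M|},\qquad H=\int_{4U}\nabla^2\psi .\tag{3}$$

**Lemma 2.** *There is an absolute constant $K$ with the following property. Every piece equals $\sum_{g\ge0}\sum_ic_{gi}a_{gi}^{A_{gi}}$, with gradients converging in $L^2$. Here $c_{gi}\ge0$, the $a_{gi}$ are bumps, the frames have norm at most one, and*
$$\sum_ic_{gi}\sigma(A_{gi})\le K2^{-g},\qquad\sigma(A_{gi})\le K^g,\qquad\sum_i\frac{c_{gi}}{|A_{gi}|}1_{A_{gi}(2U)}\le K^{g+1}1_{2U}.$$

**Proof.** By iteration, it suffices to write a piece $\chi\psi$ as $Ka+\sum_ic_ip_i^{B_i}$, with a bump $a$, pieces $p_i$ and frames of norm at most one, such that
$$\sum_ic_i\sigma(B_i)\le\tfrac12,\qquad\sigma(B_i)\le K,\qquad\sum_ic_i|B_i|^{-1}1_{B_i(2U)}\le K1_{2U}.\tag{4}$$
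Let $\eta$ be small and $\varepsilon=\eta^4$. Constants that depend on $\eta$ are written $C_\eta$.

*Step 1.* Let $\mu$ be the measure $\Delta\psi\,dx$ on $2U$, and let
$$\Omega=\{x:\mu(B(x,r))>r^2/\varepsilon\text{ for some }r>0\}.$$
This open set has area at most $C\varepsilon$ by the maximal inequality. Take a Whitney cover of $\Omega$ by discs $B(x_i,r_i)$. Thus $r_i\asymp\mathrm{dist}(x_i,\Omega^c)$, the discs $B(x_i,20r_i)$ lie in $\Omega$ and have bounded overlap, and there is a subordinate partition of unity with $|\nabla^j\chi_i|\le Cr_i^{-j}$ for $j\le2$.

Keep the discs that meet $U$. For small $\eta$, their twentyfold enlargements lie in $\frac32U$. Each enlargement has $\mu$-measure at most $Cr_i^2/\varepsilon$, because it is within $Cr_i$ of $\Omega^c$.

By (1), $\sum_i\chi_i(\psi-T_{x_i}\psi)$ converges in $W^{2,1}$. Let $v$ be $\psi$ minus this sum. Almost everywhere on $U\setminus\Omega$ we have $|\nabla^2v|=|\nabla^2\psi|\le C/\varepsilon$. On $U\cap\Omega$ we have $v=\sum_i\chi_iT_{x_i}\psi$, and comparing neighboring tangent planes by (1) gives the same bound. By (1), $v$ and $\nabla v$ are bounded too. So $\chi v$ is $C_\eta$ times a bump.

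Put $\psi_i(z)=(\psi-T_{x_i}\psi)(x_i+r_iz)$, $m_i=\int_{20U}\Delta\psi_i$ and $d_i=\int_{20U}\det\nabla^2\psi_i$. The integral of $\det\nabla^2\psi$ over $\frac32U$ is the area of the gradient image, which is bounded by (1). Hence
$$m_i\le Cr_i^2/\varepsilon,\qquad\sum_im_i\le C,\qquad\sum_i\sqrt{d_i}\le C\Big(\sum_ir_i^2\Big)^{1/2}\le C\eta^2 .\tag{5}$$

*Step 2.* In the coordinates $z$, split each term $\chi\chi_i(\psi-T_{x_i}\psi)$ by $\varepsilon I$. Put $H_{ik}=\int_{B(\varepsilon k,4\varepsilon)}\nabla^2\psi_i$. Since $\nabla^2J_\varepsilon\psi_i\succeq c\varepsilon^{-2}H_{ik}$ on $B(\varepsilon k,\varepsilon)$,
$$\sum_k\sqrt{\det H_{ik}}\le C\Big(\int\zeta\det\nabla^2J_\varepsilon\psi_i\Big)^{1/2},$$
where $\zeta$ is a smooth cutoff equal to one on $3U$ and supported in $4U$. For smooth $u$, integration by parts gives
$$\int\zeta\det\nabla^2u=\int\big(\zeta_{12}u_1u_2-\tfrac12\zeta_{22}u_1^2-\tfrac12\zeta_{11}u_2^2\big),$$
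with subscripts denoting derivatives. On $4U$, the gradients of $\psi_i$ and $J_\varepsilon\psi_i$ are bounded by $Cm_i$ and differ by at most $C\varepsilon m_i$ in $L^1$. Thus $\int\zeta\det\nabla^2J_\varepsilon\psi_i\le d_i+C\varepsilon m_i^2$. Writing $\lambda_1\ge\lambda_2$ for eigenvalues, we obtain from (5)
$$\sum_{i,k}\lambda_1(H_{ik})\le C,\qquad\sum_{i,k}\lambda_2(H_{ik})\le C\eta^2 .$$

*Step 3.* Split the term $(i,k)$, in its own coordinates, by $O\,\mathrm{diag}(\eta,1)$. Here $O$ is a rotation whose first column is a leading eigenvector of $H_{ik}$. The resulting frames have $\sigma=\eta^{-1/2}$. By (3), the first sum in (4) is at most
$$C\eta^{-1/2}\sum_{i,k}\big(\eta\lambda_1(H_{ik})+\eta^{-1}\lambda_2(H_{ik})\big)\le C\eta^{1/2}.$$
Fix $\eta$ so that this is at most $1/2$.

Disc $i$ produces at most $C_\eta$ frames $B$. Each has $|B|=r_i^2\varepsilon^2\eta$, has coefficient at most $C_\eta r_i^2$, and maps $2U$ into $B(x_i,20r_i)$. This gives the rest of (4). The first sums in (2) left over from Steps 2 and 3 are supported in $B(x_i,r_i)\cap\operatorname{supp}\chi$. By (1) and (5), their Hessians are at most $C_\eta m_i/r_i^2\le C_\eta$. Together with $\chi v$, they form $K$ times a bump. ∎

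We next measure the capacity of $\phi\in\Phi$ to fit noise below a scale $r\le1$. The *sites* at scale $r$ are the points $x\in r\mathbb Z^2$ within distance $3r$ of $\mathcal X$. Put
$$H_x=\int_{B(x,4r)}\nabla^2\phi,\qquad V(H)=(\mathrm{tr}H)^{1/2}(\det H)^{1/4},\qquad b_\phi(r)=\sum_xV(H_x).$$

Given $\eta_0\in(0,1)$, a *standard matrix* is $M=O\,\mathrm{diag}(\eta,1)$, where $\eta\in\{\eta_0,2\eta_0,4\eta_0,\dots\}\cap(0,1]$ and $O$ is a rotation through a multiple of $\eta_0$ in $[0,2\pi)$. The *standard frames* at $x$ are the maps $z\mapsto x+rM(k+z)$, $k\in\mathbb Z^2$, whose ellipses meet $B(x,r)$. There are at most $C\eta_0^{-3}$ of them.

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $H_x$. Choose $M$ with $\eta\asymp\max(\eta_0,\sqrt{\lambda_2/\lambda_1})$, where $0/0=0$, and with the first column of $O$ within angle $\eta_0$ of a leading eigenvector. Let $\mathcal A_x$ be the set of standard frames at $x$ with this matrix. Its size is of order $1/\eta$, and
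$$\mathrm{tr}(M^\top H_xM)\le C\eta^2\lambda_1 .\tag{6}$$

**Lemma 3.** *(a) We have $b_\phi(r)\le\sum_x\mathrm{tr}H_x\le C$, and $b_\phi(r)\le Cb_\phi(r')$ for $r\le r'/2$. For all numbers $y_x\ge0$,*
$$\sum_xV(H_x)y_x\le C\Big(r^2\sum_xy_x^4\Big)^{1/4}.\tag{7}$$
*(b) Within distance $2r$ of $\mathcal X$ we have $\phi=u+\sum_x\sum_{A\in\mathcal A_x}c_Ap_A^A$, with pieces $p_A$ and $c_A\ge0$, where*
$$\sum_{A\in\mathcal A_x}c_A\sigma(A)\le C\big(V(H_x)+\eta_0^{1/2}\mathrm{tr}H_x\big)$$
*and $|\nabla^j(u-T_x\phi)|\le C(r\eta_0)^{-j}\mathrm{tr}H_x$ on $B(x,r)$ for $j\le3$.*

**Proof.** The trace bound follows from the divergence theorem. On positive semidefinite matrices, $V$ is increasing, concave and homogeneous of degree one, hence superadditive. Grouping the sites at scale $r$ by their nearest site at scale $r'$ gives the comparison of scales.

We also have
$$\nabla^2J_r\phi\succeq cr^{-2}H_x\quad\text{on }B(x,3r).\tag{8}$$
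Therefore $r^{-2}\sum_x\det H_x\le C\int\det\nabla^2J_r\phi\le C$. Hölder's inequality with exponents $2,4,4$ gives (7).

For (b), split each $\theta((\cdot-x)/r)\phi$ by the chosen matrix, and let $u$ collect the first sums in (2). By (3) and (6), $\sum_Ac_A\sigma(A)\le C\eta^{1/2}\lambda_1$, which gives the first bound. The function $u$ combines tangent planes through a partition of unity whose $j$th derivatives are at most $C(r\eta_0)^{-j}$. So (1) gives the second bound. ∎

### 5.3 Some lemmas on the approximating Gaussian process

Divide $[-1,1]^2$ into dyadic cells of side $h\asymp\Lambda^{10}n^{-1/2}$. Let $\Pi$ be the $L^2$ projection onto functions that are affine on each cell and vanish outside $[-1,1]^2$. In
$$f_\phi(W)=\phi(X_2)+\nabla\phi(X_2)\cdot(Y-X_2)-\phi(X_1)-\nabla\phi(X_1)\cdot(Y-X_1),$$
replace $(\phi,\nabla\phi)$ by $\Pi(\phi,\nabla\phi)$, and call the result $f^h_\phi(W)$. It equals $\langle\Pi(\phi,\nabla\phi),w(W)\rangle$ for a cellwise affine $\mathbb R^3$-valued function $w(W)$. Assumptions 1 and 2 give $\|w\|_2\le C/h$ and $E[w\otimes w]\preceq CI$.

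Let $\Gamma=(\xi_0,\xi)$ be centered Gaussian with the covariance $\Sigma$ of $w(W)$. Define
$$G(\phi)=\langle\xi_0,\phi\rangle+\langle\xi,\nabla\phi\rangle,\qquad S^G=\sup_\Phi G .$$
By the assumptions,
$$c\inf_v\|\Pi g-v\|^2_{L^2(\mathcal X)}\le\mathrm{Var}\big(\langle\xi_0,g_0\rangle+\langle\xi,g\rangle\big)\le C\|\Pi(g_0,g)\|_2^2 .\tag{9}$$
The field $\xi$ vanishes on cells that miss $\mathcal X$, and $E|\xi(x)|^2\le Ch^{-2}$. Hence $\|\xi\|_\infty\le C\sqrt\Lambda/h$ except with probability $1/n$. Dudley's inequality and (F1) give $\sup_\Phi|\langle\xi_0,\phi\rangle|=O_p(1)$.

**Lemma 4.** *There is a coupling under which $\sup_\Phi|\mathbb G_nf^h_\phi-G(\phi)|\xrightarrow{p}0$. The same holds for $\mathbb G_n^*$, with $\Gamma$ independent of the data.*

**Proof.** Choose an orthonormal basis of the cellwise affine functions as follows. Take a basis of the globally affine functions. For each dyadic square of side greater than $h$, add a basis of the functions that are supported in it, affine on its four children and orthogonal to affine functions. By (1), the absolute coefficients of $(\phi,\nabla\phi)$ at each level sum to at most $C$. Their total is at most $C\Lambda$. It therefore suffices to couple the coordinate vectors with expected $\ell^\infty$ error $O(\Lambda^{-2})$.

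Both processes correspond to sums of $n$ independent copies of a centered vector $v$ with $|v|\le\tau=C\Lambda^{-10}$. For the bootstrap this holds given the data. We may assume $\|n\,\mathrm{Cov}(v)-\Sigma\|\le\Lambda^{-9}$, since the matrix Bernstein inequality bounds this norm by $O_p(\tau\sqrt\Lambda)$ for the bootstrap.

By Kantorovich duality, we need only compare expectations of functions $F$ that are 1-Lipschitz for $\ell^\infty$. Thus $\|\nabla F\|_1\le1$ almost everywhere. Let $\Gamma_0$ be standard Gaussian, $\delta=\Lambda^{-3}$ and $F_\delta(x)=EF(x+\delta\Gamma_0)$. Then $|F_\delta-F|\le C\delta\sqrt\Lambda$. A Gaussian change of measure gives
$$F_\delta(x+v)-F_\delta(x)=\int_0^1E\Big[\nabla F(x+\delta\Gamma_0)\cdot v\ e^{s\Gamma_0\cdot v/\delta-s^2|v|^2/(2\delta^2)}\Big]ds .$$
Expand the exponential in Wick powers and average over $v$. The result is $E[\nabla F(x+\delta\Gamma_0)\cdot\sum_{k\ge1}\rho_k]$, where
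$$\rho_k=\frac{E_v[\,v\,{:}(\Gamma_0\cdot v)^k{:}\,]}{\delta^k(k+1)!},\qquad\rho_1=\frac{\mathrm{Cov}(v)\Gamma_0}{2\delta}.$$

Let $v'$ be an independent copy of $v$. For $k\ge2$, the $i$th coordinate of $\rho_k$ has second moment at most
$$\frac{E[v_i^2|v\cdot v'|^k]}{\delta^{2k}k!}\le Cn^{-2}\tau^{2k-2}\delta^{-2k}.$$
The same bound holds for $v\sim N(0,\Sigma/n)$. In that case $E|v|^2\le\tau^2$, and the numerator is at most $n^{-1}(Ck\tau/\sqrt n)^k$.

There are at most $n$ coordinates. Gaussian hypercontractivity with exponent $\Lambda$ therefore gives
$$\sum_{k\ge2}E\|\rho_k\|_\infty\le\frac Cn\sum_{k\ge2}\Lambda^{k/2}\tau^{k-1}\delta^{-k}\le\frac{C\Lambda\tau}{n\delta^2}.$$
Replace the $n$ summands by Gaussian ones, one at a time. The total error is at most
$$C\big(\delta\sqrt\Lambda+\Lambda^{-9}\sqrt\Lambda/\delta+\Lambda\tau/\delta^2\big)=O(\Lambda^{-2}).\qquad∎$$

For a frame $A$, let $Z(A)=\sup_a\langle\xi,\nabla a^A\rangle/\sigma(A)$, where $a$ ranges over bumps. Smooth bumps give the same supremum.

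For a fixed integer $m$ and $4^m\sqrt\Lambda\le\ell\le\Lambda/4$, put
$$\ell_i=4^{-i}\ell,\qquad r_i=he^{\ell_i},\qquad\xi'=\sum_{i=1}^m\ell_i^{-1/2}(\xi-J_{r_i}\xi).\tag{10}$$
Define $Z'(A)$ in the same way as $Z(A)$, with $\xi'$ in place of $\xi$.

**Lemma 5.** *(a) With high probability, $Z(A)$ and $Z'(A)$ are at most $C\sqrt\Lambda$ for all frames of norm at most one and all $\ell$.*

*(b) Suppose $A(U)$ is at distance at least $2h$ from $\mathcal X^c$, and the least singular value of $M_A$ is at least $he^j$, with $j$ a large integer. Then $P(Z(A)\le c\sqrt j)\le e^{-cj}$.*

*(c) Fix $\beta>0$. Consider the frames of norm at most one with $\sigma(A)\le\Lambda^\beta$ and $Z'(A)>C_1\sqrt m$. Except with probability $e^{-c\sqrt\Lambda}$, the union of their ellipses has area at most $e^{-c\sqrt\Lambda}$. Here $C_1$ does not depend on $m$ or $\beta$.*

**Proof.** *A fixed frame.* Let $s$ be the least singular value of $M_A$. Let $e_k$ be the orthonormal $\mathbb R^2$-valued Dirichlet eigenfunctions of $[-1,1]^2$, extended by zero. Their eigenvalues are of order $k$, so the gradient of a bump is $\sum_k\alpha_ke_k$ with $\sum_kk\alpha_k^2\le C$.

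The map $e\mapsto\tilde e=\sigma(A)^{-1}M_A^{-\top}e\circ A^{-1}$ is a contraction in $L^2$, and
$$Z(A)^2\le C\sum_k\langle\xi,\tilde e_k\rangle^2/k .$$
Bessel's inequality gives $\sum_kE\langle\xi,\tilde e_k\rangle^2\le C|A|/h^2$. The terms with $k>|A|/h^2$ thus contribute at most $C$ in expectation. Both statements also hold for $\xi'$. By (9), $EZ(A)\le C\sqrt\Lambda$ for frames of bounded norm.

Next, $\|\tilde e_k-J_r\tilde e_k\|_2\le C\min(1,r\sqrt k/s)$ and $|A|=\sigma(A)^2s^2$. If $\sigma(A)\le C\Lambda^\beta$, then
$$\begin{aligned}EZ'(A)^2&\le C+C\sum_{i\le i'}(\ell_i\ell_{i'})^{-1/2}\sum_{k\le|A|/h^2}\frac{\min(1,r_{i'}\sqrt k/s)}k\\&\le C+C\sum_{i\le i'}\frac{\ell_{i'}+\log\sigma(A)}{\sqrt{\ell_i\ell_{i'}}}\le Cm .\end{aligned}$$
The Gaussian variables defining $Z(A)$ have variance at most $C$. Those defining $Z'(A)$ have variance at most $C\Lambda^{-1/2}$.

*Parts (a) and (c).* Frames with $s<h^4$ are harmless, because $Z(A)$ and $Z'(A)$ are at most $C\|\xi\|_\infty|A|^{1/2}$.

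Consider the remaining frames with $\sigma(A)\le\bar\sigma$ whose ellipses contain a given point. Round the axes and the orientation, and enlarge by a constant factor. Each ellipse then lies in one of at most $C\bar\sigma^2\Lambda^2$ fixed ellipses centered at that point, with comparable area. Its values of $Z$ and $Z'$ are at most a constant times those of the larger frame.

For (a), take $\bar\sigma=h^{-2}$ and points on a grid of mesh $h^4$. Gaussian concentration and a union bound over $n^C$ frames bound $Z$. The bound for $Z'$ follows because the family of frames is translation invariant.

For (c), take $\bar\sigma=\Lambda^\beta$. By concentration, a given point belongs to the union with probability at most $e^{-c\sqrt\Lambda}$. The union lies in a fixed bounded set, so Fubini's theorem and Markov's inequality prove (c).

*Part (b).* Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$. For each dyadic square $q\subset[0,1/2]^2$ with corner $z_q$ and side $2^{-i}$, $1\le i\le j$, put
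$$\psi_q=4^{-i}\psi(2^i(\cdot-z_q)),\qquad y_q=\langle\xi,\nabla\psi_q^A\rangle/\sigma(A).$$
The field $\nabla\psi_q^A$ has integral zero and $L^2$ norm of order $\sigma(A)|q|$. Applying $\Pi$ changes it by a relative amount at most $C(2/e)^j$. By (9), $y_q$ has standard deviation of order $|q|$.

Build a function $a$ level by level, adding $\delta\,\mathrm{sign}(y_q)\psi_q$ for each $q$. If the Hessian of the sum over the earlier levels has norm above $1/2$ somewhere on $q$, discard $q$ and all its descendants instead. For small $\delta$, $a$ is a bump.

Since $\nabla^2\psi_q$ has mean zero, its inner product with $\nabla^2\psi_{q'}$ is at most $C2^{-k}|q|$ in absolute value when $q'$ is the ancestor $k$ levels above $q$. Hence $\|\nabla^2a\|_2^2\le C\delta^2j$ for every choice of signs. On a maximal discarded square, $\nabla^2a$ varies by at most $C\delta$, so its norm is at least $1/4$. The discarded area is therefore at most $C\delta^2j$. By the Cauchy–Schwarz inequality,
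$$E\sum_{q\text{ discarded}}|y_q|\le(C\delta^2j^2)^{1/2}\Big(E\sum_qy_q^2/|q|\Big)^{1/2}\le C\delta j^{3/2}.$$
On the other hand, $E\sum_q|y_q|\ge cj$. Taking $\delta$ to be a small multiple of $j^{-1/2}$ gives $EZ(A)\ge c\sqrt j$. Gaussian concentration proves (b). ∎

The next lemma is the central step.

**Lemma 6.** *There is $c_0>0$ such that, with high probability, every $\phi\in\Phi$ with $G(\phi)\ge S^G-\Lambda^{1/8}$ satisfies $b_\phi(\Lambda^{30}h)\le\Lambda^{-c_0}$.*

**Proof.** Use the scales in (10) and set $\eta_0=\Lambda^{-4}$. Only $O(\log\Lambda)$ values of $\ell$ will occur, so the events below hold simultaneously with high probability.

*Step 1.* We claim that, for every $\phi\in\Phi$ and $1\le i\le m$,
$$\sup_{\phi'\in\Phi}\langle\xi,\nabla\phi'\rangle\ge\langle\xi,\nabla J_{r_i}\phi\rangle+c\sqrt{\ell_i}\,b_\phi(r_i)-1 .\tag{11}$$
Write $r=r_i$. Remove the sites at which at least one of the following holds:

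- the distance to $\mathcal X^c$ is less than $4r$;
- $\lambda_1>\Lambda^8r^2$;
- some standard frame has $Z(A)<c\sqrt{\ell_i}$;
- $\lambda_2\le\eta_0^2\lambda_1$.

There are at most $C\Lambda^{-8}r^{-2}$ sites of the first three kinds. This follows, respectively, from convexity of $\mathcal X$, from Lemma 3(a), and from Lemma 5(b) with Markov's inequality. By (7), they contribute at most $C\Lambda^{-2}$ to $b_\phi(r)$. So do the sites of the last kind, because $V(H_x)\le C\eta_0^{1/2}\lambda_1$ there.

At a remaining site, (6) and $\det(M^\top H_xM)\asymp\lambda_2^2$ give $M^\top H_xM\succeq c\lambda_2I$. For each $A\in\mathcal A_x$, choose a smooth bump $a$ attaining at least half of $Z(A)$, and add $c'\lambda_2a^A$ to $J_r\phi$. The Hessian of this term is at least $-Cc'r^{-2}H_x$. By (8) and bounded overlap, the resulting function is convex if $c'$ is small.

The gain in $\langle\xi,\nabla\,\cdot\,\rangle$ from site $x$ is at least
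$$c\eta^{-1}\lambda_2\eta^{-1/2}\sqrt{\ell_i}\ge cV(H_x)\sqrt{\ell_i}.$$
The gradient has changed by at most $Cr\Lambda^8$, so division by $1+Cr\Lambda^8$ returns the function to $\Phi$. This costs $o(1)$, because $r\le n^{-1/5}$ and the supremum in (11) is at most $C\sqrt\Lambda$ by Lemmas 2 and 5(a). This proves (11).

*Step 2.* We claim that, for every $\phi\in\Phi$,
$$\langle\xi',\nabla\phi\rangle\le C\sqrt m\,b_\phi(r_0)+\Lambda^{-1},\tag{12}$$
with $C$ independent of $m$. Apply Lemma 3(b) at scale $r_0$. The kernel of $J_r$ is symmetric, so the bound on third derivatives gives
$$|\langle\xi',\nabla u\rangle|\le C\|\xi\|_\infty\,\eta_0^{-3}r_1^2/r_0\le C\Lambda^{13}e^{-\ell/2}.$$

Expand each piece by Lemma 2. Give the term with frame $AA_{gi}$ the weight $c_Ac_{gi}\sigma(A)\sigma(A_{gi})$. Its contribution is at most its weight times $Z'(AA_{gi})$. The total weight is at most $C(b_\phi(r_0)+\Lambda^{-2})$.

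Terms with $g>3\log\Lambda$ have total weight at most $C\Lambda^{-2}$. By (7), the same holds for terms from sites with $\mathrm{tr}H_x>\Lambda^8r_0^2$.

For the other terms, Lemmas 2 and 3 provide an absolute $\beta$ with two properties. First, $\sigma(AA_{gi})\le\Lambda^\beta$. Second, spreading each weight uniformly over its ellipse gives a total density at most $\Lambda^\beta$. By Lemma 5(c), those with $Z'>C_1\sqrt m$ have total weight at most $\Lambda^\beta e^{-c\sqrt\Lambda}$. Applying Lemma 5(a) to all the exceptional terms proves (12).

*Step 3.* Suppose $G(\phi)\ge S^G-\Lambda^{1/8}$. Then $\langle\xi,\nabla\phi\rangle$ is within $2\Lambda^{1/8}$ of its supremum. By (11), Lemma 3(a) and $\ell_i\ge\sqrt\Lambda$,
$$\ell_i^{-1/2}\langle\xi-J_{r_i}\xi,\nabla\phi\rangle\ge c\,b_\phi(r_{m+1})-3\Lambda^{-1/8},\qquad 1\le i\le m .$$
Summing over $i$ and using (12) gives
$$b_\phi(r_{m+1})\le Cm^{-1/2}b_\phi(r_0)+C\Lambda^{-1/8}.$$

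Fix $m$ so that $Cm^{-1/2}\le1/2$. Start from $\ell=\Lambda/4$, and replace $\ell$ by $4^{-m-1}\ell$ as long as the result is at least $\sqrt\Lambda$. This allows at least $c\log\Lambda$ repetitions. Hence $b_\phi\le C\Lambda^{-c}$ at some scale that is at least $he^{\sqrt\Lambda}$. Lemma 3(a) transfers the bound to the scale $\Lambda^{30}h$. ∎

**Lemma 7.** *Let $r=\Lambda^{30}h$. Uniformly over $\phi\in\Phi$,*
$$|\mathbb G_n(f_\phi-f_\phi^h)|\le O_p\big((\log\Lambda)^2\big)\,b_\phi(r)^{1/2}+o_p(1).$$
*The same holds for $\mathbb G_n^*$, under the joint distribution of the data and the resample.*

**Proof.** Apply Lemma 3(b) with $\eta_0=\Lambda^{-4}$. By Bernstein's inequality, with high probability the population, sample and bootstrap distributions of each forecast give mass at most $Cr^2$ to $B(x,r)$ for every site $x$.

At points whose nearest site is $x$,
$$|\phi-\Pi\phi|\le Chr^{-1}\mathrm{tr}H_x,\qquad|\nabla u-\Pi\nabla u|\le Ch^2(r\eta_0)^{-3}\mathrm{tr}H_x .$$
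These two errors contribute at most $C\sqrt n(hr+h^2r^{-1}\eta_0^{-3})=o(1)$.

It remains to treat the pieces. Fix a standard frame $A$ and $j\in\{1,2\}$. As $p$ ranges over pieces, consider
$$F_p(W)=\sigma(A)^{-1}|A|^{1/2}\,\big((I-\Pi)\nabla p^A\big)(X_j)\cdot(Y-X_j).$$
These functions are uniformly bounded and vanish unless $X_j\in A(2U)$. If $X_j$ is uniform on $A(2U)$, their bracketing entropy is at most $C\varepsilon^{-2}$. This follows from $\nabla p=\psi\nabla\chi+\chi\nabla\psi$, Lemma 1 and (F1), because $|\Pi g|$ is at most a constant times the cell average of $|g|$.

Take a sample of size $k\le n$. Since $X_j$ has a bounded density, we can pad the observations in $A(2U)$ with dummy observations having $Y=X_j$. After padding, their number is binomial with mean $Ck|A|$ and their positions are independent and uniform. As $n|A|\le\Lambda^C$, symmetrization, (F2) and (F3) yield
$$\Big\|\sup_p\Big|\sum_{t\le k}\frac{F_p(W_t)-EF_p}{\sqrt{n|A|}}\Big|\Big\|_{\psi_1}\le C\sqrt{k/n}\,\log\Lambda+C\Lambda^{-30}.\tag{13}$$
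For $\mathbb G_n$ we use $k=n$.

For $\mathbb G_n^*$, condition on the counts. Since $\sum_t(N_t-1)=0$, the summands may be centered at $EF_p$. Write
$$N_t-1=\sum_{i\ge2}1\{N_t\ge i\}-1\{N_t=0\}$$
and apply (13) to each layer. With high probability at most $\Lambda$ layers are nonempty, and their sizes $k_i$ satisfy $\sum_i\sqrt{k_i/n}\le C$. So the Orlicz norm is again at most $C\log\Lambda$.

Let $Z_x$ be the maximum of the resulting normalized suprema over $j$ and over the at most $\Lambda^C$ standard frames at $x$. Then
$$\Big(r^2\sum_xZ_x^8\Big)^{1/8}=O_p((\log\Lambda)^2),\qquad\max_xZ_x=O_p(\Lambda\log\Lambda).$$
By Lemma 3(b), the Cauchy–Schwarz inequality and (7), the pieces contribute at most
$$C\sum_x\big(V(H_x)+\Lambda^{-2}\mathrm{tr}H_x\big)Z_x\le Cb_\phi(r)^{1/2}\Big(r^2\sum_xZ_x^8\Big)^{1/8}+C\Lambda^{-2}\max_xZ_x .\qquad∎$$

### 5.4 Proofs of the theorems

**Proof of Theorem 1.** Let $\Phi_n=\{\phi\in\Phi:b_\phi(\Lambda^{30}h)\le\Lambda^{-c_0}\}$. By Lemmas 4 and 7, $\mathbb G_nf_\phi-G(\phi)$ is uniformly $o_p(1)$ on $\Phi_n$ and uniformly $O_p((\log\Lambda)^2)$ on $\Phi$. By Lemma 6, with high probability $G<S^G-\Lambda^{1/8}$ outside $\Phi_n$. The same reasoning applies to the bootstrap. Under the respective couplings,
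$$\tilde S_n=S^G+o_p(1),\qquad\hat S_n^*=S^G+o_p(1).\tag{14}$$
It therefore suffices to prove both assertions for $S^G$.

For the lower bound, take a fixed frame $A$ whose ellipse has closure in the interior of $\mathcal X$. For small $c$, $\phi_0+ca^A\in\Phi$ for every smooth bump $a$. Lemma 5(b) gives $S^G\ge c\sqrt\Lambda$ with high probability.

For the upper bound, apply Lemma 3(b) with fixed $r$ and $\eta_0$. Near $\mathcal X$, the fields $\nabla u$ lie in a fixed ball of $C^2$. They contribute $O_p(1)$ by (F1) and Dudley's inequality. Lemmas 2 and 5(a) then give, with high probability and uniformly in $\phi$,
$$G(\phi)\le C\sqrt\Lambda\,\big(b_\phi(r)+\eta_0^{1/2}\big)+O_p(1),\tag{15}$$
where $C$ does not depend on $r$ or $\eta_0$. In particular, $S^G\le C\sqrt\Lambda$ with high probability.

By (7), the sites within $10r$ of the boundary of $\mathcal X$ contribute at most $Cr^{1/4}$ to $b_\phi(r)$. The others contribute at most $C\int\zeta\Delta\phi$, for a smooth cutoff $\zeta$ supported in the interior of $\mathcal X$. Fix $r$ and $\eta_0$ small. By (15) and the lower bound, there is $c_1>0$ such that, with high probability, $S^G$ equals the supremum of $G$ over the convex set
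$$\Phi'=\Big\{\phi\in\Phi:\int\zeta\Delta\phi\ge c_1\Big\}.$$

For $\phi\in\Phi'$ and constant $v$,
$$\int\nabla\zeta\cdot(\Pi\nabla\phi-v)=-\int\zeta\Delta\phi+O(h).$$
Thus (9) gives $\mathrm{Var}\,G(\phi)\ge c$ on $\Phi'$.

Take the element of least norm in the $L^2$ closure of the convex set $\{G(\phi):\phi\in\Phi'\}$, and normalize it to a standard normal variable $N$. The projection theorem gives $\mathrm{Cov}(G(\phi),N)\ge c$ for all $\phi\in\Phi'$. Given the part of $\Gamma$ independent of $N$, the supremum over $\Phi'$ is therefore an increasing function of $N$ with slope at least $c$. Consequently
$$\sup_sP(|S^G-s|\le\delta)\le C\delta+o(1),\tag{16}$$
which completes the proof. ∎

**Proof of Theorem 2.** In the second coupling in (14), $S^G$ is independent of the data. By Markov's inequality, the conditional probability of $|\hat S_n^*-S^G|>\delta$ tends to zero in probability. Together with (14) and (16), this shows that both distribution functions in the theorem approach that of $S^G$ uniformly.

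Using (16) once more gives $P(\tilde S_n>\hat c_n)\to\gamma$, which is part 3. Under $H_0$ we have $\hat S_n\le\tilde S_n$, with equality if $D\equiv0$. This proves part 1. If $D(\phi)>0$ for some $\phi$, then $\hat S_n\ge\sqrt nD(\phi)-O_p(1)$, while $\hat c_n=O_p(\sqrt\Lambda)$. This proves part 2. ∎

**Proof of Theorem 3.** Exchanging the forecasts changes the sign of every $f_\phi$. Random signs may therefore be inserted in either statistic without changing its distribution. Put
$$R(n)=E\sup_\Phi\sum_{t\le n}\epsilon_tf_\phi(W_t).$$
By the Efron–Stein inequality,
$$\sqrt n\hat S_n=R(n)+O_p(\sqrt n),\qquad\sqrt n\hat S_n^*=E[\sqrt n\hat S_n^*\mid N_1,\dots,N_n]+O_p(\sqrt n).\tag{17}$$

*Step 1: $R(n)\ge cn^{1-1/d}$.* Assumption 3 implies $P(X_1\ne X_2)>0$, which is all that this step uses of it. By exchangeability, there is $c>0$ such that $|X_1-X_2|\ge c$ and $|Y-X_1|\ge c$ hold together with probability at least $c$.

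Let $\delta$ be a small multiple of $n^{-1/d}$. Call $t$ isolated if this event occurs and no other forecast lies within $2\delta$ of $X_{1t}$. The densities are bounded, so the expected number of isolated indices is at least $cn$.

At each isolated $X_{1t}$, add to $\phi_0$ a smooth function that is supported in $B(X_{1t},\delta)$, has a small bounded Hessian, and vanishes at $X_{1t}$. Its gradient there can have length $c\delta$ and the direction of $-\epsilon_t(Y_t-X_{1t})$. The result lies in $\Phi$, and each isolated index increases the sum by at least $c\delta$. The sum for $\phi_0$ has mean zero, which proves the claim.

By (17), it now suffices to find $\alpha<1$ and a subsequence along which the conditional mean in (17) is at most $\alpha R(n)$ with high probability. Every fixed bootstrap quantile is then smaller than $\hat S_n$ with high probability along that subsequence.

*Step 2: $d\ge4$.* Here $R(n)/n^{0.72}\to\infty$. So there are infinitely many $n$ with $R(k)\le(k/n)^{0.72}R(n)$ for all $k\le n$. Put $n_k=\#\{t:|N_t-1|\ge k\}$. For these $n$, decomposing the weights into layers bounds the conditional mean by
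$$\sum_{k\ge1}R(n_k)\le R(n)\sum_{k\ge1}(n_k/n)^{0.72}.$$

Let $\omega$ be distributed as $|N-1|$, with $N$ Poisson of mean one. Then $n_k/n\to P(\omega\ge k)$ in probability, and $E(n_k/n)^{0.72}\le k^{-1.44}$. The last sum therefore converges in probability to
$$\sum_{k\ge1}P(\omega\ge k)^{0.72}<0.719+0.163+0.058+0.018+0.007<0.97,$$
where the last summand bounds all terms with $k\ge5$. This proves the first assertion.

*Step 3: $d=3$.* Lemma 1, (F1) and (F2) bound the expected absolute supremum for $k$ observations by $Ck^{2/3}$. Decomposing fixed weights $v_t$ into layers gives
$$\begin{aligned}E\sup_\Phi\Big|\sum_t\epsilon_tv_tf_\phi(W_t)\Big|&\le C\int_0^\infty\#\{t:|v_t|>s\}^{2/3}ds\\&\le Cn^{2/3}\Big(\frac1n\sum_t|v_t|^{7/4}\Big)^{4/7}.\end{aligned}\tag{18}$$
The same bound holds with $\partial_1\phi(X_t)$ in place of $f_\phi(W_t)$, where $X_t$ is uniform on $[0,1]^3$.

Define $R^\omega(n)$ as $R(n)$, with independent copies $\omega_t$ of $\omega$ as multipliers. The empirical distributions of $|N_t-1|$ and of $\omega_t$ have the same limit and bounded expected second moments. After sorting, their empirical $L^{7/4}$ distance tends to zero in mean. By (18) and permutation invariance, the conditional mean in (17) equals $R^\omega(n)+o_p(n^{2/3})$. It remains to find a distribution with
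$$\limsup_n n^{-2/3}R^\omega(n)<\limsup_n n^{-2/3}R(n).\tag{19}$$

For a nonnegative random variable $Q$ with independent copies $Q_t$, define
$$\rho(Q)=\limsup_n n^{-2/3}E\sup_\Phi\sum_t\epsilon_tQ_t\,\partial_1\phi(X_t).$$
This functional is positively homogeneous, and (18) shows that it is Lipschitz in $L^{7/4}$.

If $Q\le1$, let $Y=X+(Q,0,0)$, and let a fair coin decide which forecast equals $X$ and which equals $Y$. Then
$$f_\phi=\pm\big(Q\,\partial_1\phi(X)+\phi(X)-\phi(Y)\big).$$
The last two terms contribute $O(\sqrt n)$ by (F1) and Dudley's inequality. For this distribution, the two sides of (19) are therefore $\rho(Q\omega)$ and $\rho(Q)$. Step 1 gives $\rho(1)>0$.

On the other hand, $\|\omega\|_{7/4}<\|\omega\|_2=1$, so
$$\rho(\omega_1\cdots\omega_k)\le C\|\omega\|_{7/4}^k\to0 .$$
Hence $\rho(Q\omega)<\rho(Q)$ for $Q=\omega_1\cdots\omega_k$ and some $k\ge0$. Truncating at a high level and rescaling preserve this inequality and give $Q\le1$. Thus (19) holds.

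Finally, replace each observation, with probability $\pi>0$, by a triple of independent uniform points of $\mathcal X=[0,2]^3$. The mixture has exchangeable forecasts and satisfies Assumptions 1 to 3. By (18), both sides of (19) change by at most $C\pi^{4/7}$. So (19) still holds for small $\pi$. ∎
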